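# When Random Reshuffling Loses to Uniform Sampling: Sharp Steady-State Ratios under Constant Step-sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing analyses of constant step-size stochastic gradient descent favor random reshuffling over uniform sampling. They do so either through a linearized model or by comparing worst-case bounds. This work compares the actual steady-state errors of the two methods on the same problem, with $N$ convex $\delta$-smooth losses, a $\nu$-strongly convex risk, and condition number $\kappa=\delta/\nu$. For step-sizes $\mu\le 1/(\delta N)$, we show that the largest possible ratio of mean-square deviations is of order $\mu\delta^2N/\nu$. The scale $\nu/(\delta^2N)$, which appears in the stability theorem of Ying, Yuan, Vlaski and Sayed and was removed from later convergence bounds, is therefore the threshold for a guaranteed gain from reshuffling. Beyond it, reshuffling can lose by a factor of order $\kappa$ in mean-square deviation and of order $\sqrt\kappa$ in excess risk. Both orders are optimal. We also construct problems on which the same losses are suffered by every without-replacement ordering, even an adaptive one with its best constant step-size.

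**Index Terms.** Random reshuffling, uniform sampling, steady-state performance, lower bounds, condition number.

## I. MOTIVATION

Let $Q_1,\dots,Q_N$ be convex losses, $N\ge2$, and consider the empirical risk problem

$$w^\star=\arg\min_{w\in\mathbb R^M}J(w),\qquad J(w)=\frac1N\sum_{n=1}^NQ_n(w).\tag{1}$$

Stochastic gradient descent with a constant step-size $\mu$ is the recursion

$$w_{t+1}=w_t-\mu\nabla Q_{n_t}(w_t).\tag{2}$$

Under *uniform sampling* (US), the indices $n_t$ are independent and uniform. Under a *without-replacement ordering*, each epoch of $N$ iterations follows a permutation of the data. *Random reshuffling* (RR) draws these permutations independently and uniformly. With $\delta$ the smoothness constant of the losses and $\nu$ the strong convexity constant of $J$, we write

$$\kappa=\frac\delta\nu,\qquad \tau=\mu\delta N,\qquad \mathcal K=\frac1N\sum_{n=1}^N\|\nabla Q_n(w^\star)\|^2.$$

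Ying, Yuan, Vlaski and Sayed [1] proved that the steady-state mean-square deviation (MSD) of RR is at most $4\kappa^2\mu^2N^2\mathcal K$, provided

$$\mu\le\frac{\nu}{3\delta^2N}.\tag{3}$$

They then compared RR with US through a linearized long-term model. In that model, reshuffling multiplies the MSD along a Hessian eigenvector with eigenvalue $\lambda$ by approximately

$$\frac N{N-1}\left(1-\frac{2}{\mu\lambda N}\tanh\frac{\mu\lambda N}2\right).\tag{4}$$

This factor is $O(\tau^2)$ for small $\tau$ and never exceeds $N/(N-1)$. It suggests that reshuffling is essentially harmless on every problem and at every step-size.

Other results point in the same direction. The benefit of RR under decaying step-sizes was shown in [2], and finite-time bounds for general convex losses in [3]. The work [4] lowered the MSD bound to $\kappa\mu^2N\mathcal K$ and relaxed (3) to $\tau=O(1)$. The work [5] showed that the risk bound for RR is, up to constants, no worse than the bound for US at any $\mu=O(1/\delta)$. Sharper rates under a Lipschitz Hessian appear in [6]. The lower bounds [7]–[10] identify worst-case rates, including regimes in which RR merely ties with US; see the survey [11]. Worst-case bounds, however, do not say which method is better on a given problem.

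The closest comparisons on a single problem arise from the failure of the noncommutative arithmetic-geometric mean inequality [12], [13]. De Sa [13] used this failure to build a learning task on which US wins. The work [14] found the step-size threshold, of order $1/(\delta\sqrt N)$, for the related inequality between expected update matrices. These effects come from non-commuting Hessians.

Here we ask how large the true counterpart of (4) can be. The mechanism we find is different, and it operates even when all losses have the same Hessian.

### A. Overview of results

- Theorem 1 bounds the ratio of RR error to US error by $O(\kappa\min\{1,\tau\})$ for the MSD and by $O(\sqrt\kappa)$ for the excess risk.
- Theorem 2 gives four losses on $\mathbb R^4$, independent of $\mu$ and $N$, whose MSD ratio is of order $\kappa\tau$ for all small $\tau$.
- Corollary 1 concludes that (3) is, up to a constant, the threshold for RR to win on every problem. It also shows that the MSD bound of [1] can be lowered by a factor of order $\kappa N$, as in [4], and no further. Converting the risk lower bound of [10] by smoothness falls short of this by a factor $\kappa$.
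- Theorem 3 attains the factors $\kappa$ and $\sqrt\kappa$ against all without-replacement orderings at once. Over a finite horizon, retuning their constant step-size does not help.

## II. LIMITS ON THE LOSS FROM RESHUFFLING

### A. Steady-State Measures

**Assumption 1 (Condition on the losses).** Each $Q_n$ is convex with a $\delta$-Lipschitz gradient, $J$ is $\nu$-strongly convex, and $\mathcal K>0$. ∎

Unless stated otherwise, $\mu\le1/(2\delta)$. The symbols $c$ and $C$ denote positive absolute constants that may change between occurrences.

By co-coercivity, the maps $\Phi_n=I-\mu\nabla Q_n$ are non-expansive and satisfy

$$\frac1N\sum_{n=1}^N\|\Phi_n(u)-\Phi_n(v)\|^2\le(1-\mu\nu)\|u-v\|^2.\tag{5}$$

The first index of an RR epoch is uniform. Hence one US step and one RR epoch are both contractions in the quadratic Wasserstein distance, and each method converges in that distance to a unique steady state.

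Let $\mathrm{MSD}_{\rm US}$ and $\mathrm{ER}_{\rm US}$ be the steady-state values of $\mathbb E\|w-w^\star\|^2$ and $\mathbb EJ(w)-J(w^\star)$ under US. Under RR, these values depend on the position $i$ within the epoch. We write $\mathrm{MSD}_{{\rm RR},i}$ for the deviation at position $i$, and $\mathrm{ER}_{\rm RR}$ for the excess risk averaged over the $N$ positions. For fixed $\mu,N,\delta,\nu$, define

$$\Gamma_{\rm MSD}=\sup\frac{\mathrm{MSD}_{{\rm RR},0}}{\mathrm{MSD}_{\rm US}},\qquad \Gamma_{\rm ER}=\sup\frac{\mathrm{ER}_{\rm RR}}{\mathrm{ER}_{\rm US}},\tag{6}$$

where the suprema run over all problems, of any dimension, that satisfy Assumption 1.

### B. Upper Bounds

**Theorem 1 (Largest possible loss).** *Under Assumption 1, for every position $i$,*

$$\mathrm{MSD}_{\rm US}\ge\frac{\mu\mathcal K}{5\delta},\qquad \mathrm{ER}_{\rm US}\ge\frac{\mu\mathcal K}{10\sqrt\kappa},\tag{7}$$

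$$\mathrm{MSD}_{{\rm RR},i}\le\frac{412\,\mu\mathcal K}{\nu}\min\{1,\tau\},\qquad \mathrm{ER}_{\rm RR}\le72\,\mu\mathcal K\min\{1,\tau\}.\tag{8}$$

*Consequently, $\Gamma_{\rm MSD}\le C\kappa\min\{1,\tau\}$ and $\Gamma_{\rm ER}\le C\sqrt\kappa\min\{1,\tau\}$.*

*Proof:* See Appendix A. ∎

The bounds (8) are steady-state forms of known estimates [4], [5], [11]. Our proof uses the exchange coupling of [3], [5], [15] and the reference trajectory of [4], and is included for completeness.

Dividing (8) by (7) looks wasteful. It pairs the hardest problem for RR with the easiest problem for US. The next two sections show that a single problem can be both.

## III. A FOUR-DIMENSIONAL EXAMPLE

### A. Construction

We start from a scalar recursion with an asymmetric restoring force:

$$u\leftarrow u-\mu\lambda(u+u_+)+\mu\varepsilon,\qquad u_+=\max\{u,0\},\quad\varepsilon\in\{\pm1\}.\tag{9}$$

Such piecewise quadratic losses were used in [8], [10] to turn fluctuations into bias. For even $n$, run (9) under RR on $n/2$ signs of each kind. Let $m_n$ be the steady-state mean of $u_+$, averaged over the epoch.

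**Lemma 1 (Effect of the epoch length).** *There is an absolute constant $\theta_0>0$ such that $m_N-m_{N/2}\ge c\mu\sqrt N$ whenever $4$ divides $N$ and $\mu\lambda N\le\theta_0$.*

*Proof:* See Appendix B. ∎

Now suppose a coordinate is updated by only half of the data. Under US, it follows a lazy version of the same Markov chain, so its invariant law does not change. Under RR, it sees an epoch of half the length, and Lemma 1 applies. We let coordinates of the two kinds pull a weakly curved coordinate $x$ in opposite directions. The pulls cancel under US but not under RR. Drift along flat directions caused by fast fluctuations is familiar from implicit regularization [16], [17]; what we add is the cancellation for one sampling rule only.

Let $\kappa\ge24$, and set

$$\lambda=\frac\delta3,\qquad s^2=\frac{\nu}{8\lambda},\qquad \varphi(u,a)=\frac\lambda2\left[u^2+(u-a)_+^2\right].$$

For $\alpha\in\{1,2\}$ and $\varepsilon\in\{\pm1\}$, define

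$$Q_{\alpha,\varepsilon}(x,y,z_1,z_2)=\frac\nu2x^2+\varphi(y,sx)+\varphi(z_\alpha,-sx)-\varepsilon(y+z_\alpha).\tag{10}$$

The data set holds $N/4$ copies of each of these four losses. Each loss is convex with smoothness constant at most $\lambda(2+2s^2)\le\delta$. The risk is $\nu$-strongly convex, $w^\star=0$, and $\mathcal K=2$.

### B. Performance and the Step-size Threshold

**Theorem 2 (Performance of the example).** *There is an absolute constant $\tau_0\in(0,1]$ with the following property. If $\kappa\ge24$, $4$ divides $N$, and $\tau\le\tau_0$, then problem (10) satisfies*

$$\mathrm{MSD}_{\rm US}\le C\,\frac{\mu\mathcal K}\delta,\qquad \mathrm{MSD}_{{\rm RR},i}\ge c\,\kappa\mu^2N\mathcal K\quad\text{for all }i.\tag{11}$$

*Proof:* See Appendix C. ∎

**Corollary 1 (Sharp MSD ratio).** *Let $4$ divide $N$ and let $\kappa\ge C\max\{1,\tau\}$. Then*

$$c\,\kappa\min\{\tau,1/\tau\}\le\Gamma_{\rm MSD}\le C\kappa\min\{\tau,1\}.\tag{12}$$

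*In particular, for $\tau\le1$,*

$$\Gamma_{\rm MSD}=\Theta\!\left(\frac{\mu\delta^2N}{\nu}\right),\qquad \sup\frac{\mathrm{MSD}_{{\rm RR},0}}{\mathcal K}=\Theta(\kappa\mu^2N).\tag{13}$$

*Proof:* The upper bounds are Theorem 1. For the lower bounds, apply Theorem 2 with $\delta$ replaced by $\delta'=\delta\min\{1,\tau_0/\tau\}$. The hypothesis ensures $\delta'/\nu\ge24$, and the losses remain $\delta$-smooth. The resulting ratio is at least $c\mu\delta'^2N/\nu$. For $\tau\le1$ we have $\delta'\ge\tau_0\delta$, which also gives the second statement in (13). ∎

Thus RR has the smaller MSD on every problem when $\mu\le c\nu/(\delta^2N)$. For large $\kappa$, it has the larger MSD on some problem at every admissible step-size between $C\nu/(\delta^2N)$ and $c/(\nu N)$. At $\mu=1/(\delta N)$, the loss reaches its maximal order $\kappa$.

## IV. AN EXAMPLE AGAINST EVERY ORDERING

Section III leaves three questions. The excess risk may be a kinder measure than the MSD, another ordering may do better than RR, and another step-size may avoid the problem. One construction answers all three.

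### A. Construction

Two vectors $y,z\in\mathbb R^N$ move in a small ball and a large ball with stiff walls. Increasing a scalar $x$ enlarges the small ball and shrinks the large one. Under US, both vectors diffuse outward and rest lightly on their walls, and the two pressures on $x$ balance. Without replacement, the accumulated noise returns to zero after each epoch, so $z$ never reaches its wall. The pressure from $y$ then moves $x$ far from the minimizer.

Let $C_0$ be a sufficiently large absolute constant. Fix

$$C_0\le\tau_*\le\kappa/C_0,\qquad N\ge\kappa^3,\qquad \mu_0=\frac{\tau_*}{\delta N}.\tag{14}$$

The noise vectors are the vertices $\varepsilon_n=e_n-\mathbf 1/N\in\mathbb R^N$ of a centered simplex, with $\|\varepsilon_n\|^2=q=1-1/N$. Put

$$L=\mu_0\sqrt N,\quad \rho_1=\frac L{64},\quad \rho_2=2048L,\quad \gamma=\frac\delta8,\quad F=\sqrt{\mu_0\nu},\quad \ell=\frac{F}{600\,\nu}.$$

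For $j=1,2$, define $\lambda_j\in(0,1/\mu_0)$ by $1-(1-\mu_0\lambda_j)^2=q\mu_0^2/\rho_j^2$. Then set

$$f_j=(\lambda_j-\nu)\rho_j,\quad r_j=\rho_j-\frac{f_j}\gamma,\quad s_j=\frac F{f_j},\quad b_1=4f_1,\quad b_2=f_2.$$

Let $\psi_j$ be the convex function with $\psi_j(0)=0$ and $\psi_j'(p)=\min\{\gamma p_+,b_j\}$. With $a=\rho_1/2$, let $h(y)=\|y\|$ if $\|y\|\ge a$, and $h(y)=(\|y\|^2+a^2)/(2a)$ otherwise. For $w=(x,y,z,u_1,u_2)\in\mathbb R^{2N+3}$, define

$$\begin{aligned}J(w)={}&\frac\nu2\left(x^2+\|y\|^2+\|z\|^2+u_1^2\right)+\frac\delta2u_2^2\\&+\psi_1\big(h(y)-r_1-s_1x\big)+\psi_2\big(h(z)-r_2+s_2x\big),\\ Q_n(w)={}&J(w)-\varepsilon_n^{\mathsf T}(y+z).\end{aligned}\tag{15}$$

The coordinates $u_1$ and $u_2$ serve only to penalize very small and very large step-sizes. The gradient noise does not depend on $w$, as in the quadratic example of [1].

### B. Performance

**Theorem 3 (Uniform sampling beats every ordering).** *Under (14), problem (15) satisfies Assumption 1 with $w^\star=0$, $J(w^\star)=0$ and $\mathcal K=2q$. Moreover:*

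*(a) Uniform sampling with step-size $\mu_0$ satisfies, in steady state,*

$$\mathbb E\|w\|^2\le C\,\frac{\mu_0}\nu\cdot\frac{\tau_*}\kappa,\qquad \mathbb EJ(w)\le C\mu_0\left(\frac{\tau_*}\kappa+\frac1{\tau_*}\right).\tag{16}$$

*(b) For every $\mu\in[\mu_0/2,1/\delta]$, every initial point and every sequence of permutations, all sufficiently late iterates satisfy*

$$\|w\|^2\ge c\,\frac{\mu_0}\nu,\qquad J(w)\ge c\,\mu_0.\tag{17}$$

*(c) For every horizon $T\ge2\ln\kappa/(\mu_0\nu)$, there is an initial point from which $w_T$ satisfies (16) under US with step-size $\mu_0$, and satisfies (17) under every sequence of permutations with every constant step-size $\mu>0$.*

*Proof:* See Appendix D. ∎

The bounds (17) hold along every path. They therefore cover cyclic sampling, single shuffling, RR, and gradient-based orderings such as [18]. The choice $\tau_*=C_0$ gives an MSD ratio of order $\kappa$. The choice $\tau_*=\sqrt\kappa$, together with Theorem 1, gives the following.

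**Corollary 2 (Sharp excess-risk ratio).** *If $\kappa\ge C_0^2$ and $N\ge\kappa^3$, then $\sup_{\mu\le1/(2\delta)}\Gamma_{\rm ER}=\Theta(\sqrt\kappa)$.* ∎

## V. RELATION TO THE LONG-TERM MODEL

### A. Lipschitz Hessians

The long-term model in [1] assumes that $J$ has a Lipschitz Hessian, with some finite constant. Adding this assumption leaves the suprema (6) unchanged.

To see this, convolve each loss with a smooth symmetric probability density supported in a ball of radius $\eta$. For small $\eta$, Assumption 1 is preserved, and the Hessians become Lipschitz. Values change by at most $\delta\eta^2/2$, gradients by at most $\delta\eta$, and the minimizer by at most $\kappa\eta$. By (5), runs of the two problems on the same samples stay within $O(\eta)$ in $L^2$ at all times, for fixed $\mu,N,\delta,\nu$. Hence all quantities in (6) converge as $\eta\to0$.

The Lipschitz constant of the Hessian grows in this limit, so there is no conflict with bounds that depend on it, such as [6].

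### B. Infinite-Horizon Case

It is observed in [1] that the long-term model recovers the performance of US as $N\to\infty$ with $\mu$ fixed. For the actual recursion, (12) gives $\Gamma_{\rm MSD}\ge c/(\mu\nu N)$ when $1\le\tau\le\kappa/C$. Agreement on all problems therefore requires an epoch at least comparable to the slowest time constant, $1/(\mu\nu)$.

**TABLE I.** Summary, under the conditions of Corollaries 1 and 2.

| Quantity | Bound or prediction in [1] | Exact order |
|---|---|---|
| Worst-case RR deviation, $\tau\le1$ | $\le4\kappa^2\mu^2N^2\mathcal K$ under (3) | $\kappa\mu^2N\mathcal K$ |
| MSD ratio, $\tau\le1$ | $O(\tau^2)$ in the model | $\kappa\tau$ |
| MSD ratio, worst step-size | $\le N/(N-1)$ in the model | $\kappa$ |
| Excess-risk ratio, worst step-size | not studied | $\sqrt\kappa$ |

## VI. CONCLUDING REMARKS

Random reshuffling is guaranteed to reduce the steady-state MSD up to step-sizes of order $\nu/(\delta^2N)$, and this threshold cannot be raised by more than a constant. At larger step-sizes, it can lose by order $\kappa$ in MSD and by order $\sqrt\kappa$ in excess risk, but by no more. Changing the permutation rule or retuning the constant step-size does not remove these losses.

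We have not optimized the constants, and the separations require large $\kappa$. Theorem 3 does not cover time-varying step-sizes. We have determined the maximal order of both ratios, but the full dependence of $\Gamma_{\rm ER}$ on $\tau$, and that of $\Gamma_{\rm MSD}$ for $\tau\gg1$, remain open.

## APPENDIX A: PROOF OF THEOREM 1

Take $w^\star=0$ and $J(0)=0$. Let $g_n=\nabla Q_n(0)$ and $D_n(w)=Q_n(w)-Q_n(0)-g_n^{\mathsf T}w$. The functions $D_n$ are nonnegative and average to $J$. Convexity and smoothness give

$$\|\nabla D_n(w)\|^2\le2\delta D_n(w),\qquad w^{\mathsf T}\nabla D_n(w)\ge D_n(w)+\frac{\|\nabla D_n(w)\|^2}{2\delta},\tag{18}$$

$$D_n(w')\le2D_n(w)+\delta\|w'-w\|^2.\tag{19}$$

**Uniform sampling.** Let $v=\mathbb E\,w^{\mathsf T}\nabla J(w)$ in steady state. Stationarity of $\mathbb E\|w\|^2$ gives $2v=\mu\mathbb E\|\nabla Q_n(w)\|^2$. By (18),

$$\mathcal K\le2\mathbb E\|\nabla Q_n(w)\|^2+2\mathbb E\|\nabla D_n(w)\|^2\le\frac{4v}\mu+2\delta v\le\frac{5v}\mu.$$

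Now (7) follows from $w^{\mathsf T}\nabla J\le\delta\|w\|^2$ and $w^{\mathsf T}\nabla J\le\sqrt{2J/\nu}\sqrt{2\delta J}=2\sqrt\kappa J$.

**Reshuffling, any $\tau$.** Consider a steady-state epoch $w_0,\dots,w_N$ with permutation $\sigma$. For $1\le i\le N$, abbreviate $n=\sigma(i)$ and $w=w_{i-1}$, and put

$$d_i=\mathbb ED_n(w),\qquad G_i=\mathbb E\|\nabla Q_n(w)\|^2.$$

Let $a_i=\mathbb E\|w_i\|^2$, so that $a_0=a_N$. Bars denote averages over $i$.

Draw $j$ uniformly from $\{1,\dots,N\}$, independently of everything else, and exchange positions $i$ and $j$ of $\sigma$. Let $w'$ be iterate $i-1$ under the new permutation, started from the same $w_0$. The new permutation is uniform and independent of $j$, and its $j$th entry is $n$. Hence $w'$ has the law of $w$ and is independent of $n$.

If $j\ge i$, then $w'=w$. If $j<i$, non-expansiveness gives

$$\|w-w'\|\le\mu\|\nabla Q_{\sigma(j)}(w_{j-1})-\nabla Q_{\sigma(i)}(w_{j-1})\|,$$

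and both gradients have second moment $G_j$. Therefore $\mathbb E\|w-w'\|^2\le4\mu^2\bar G$. Since $\mathbb E\,g_n^{\mathsf T}w'=0$, we get $|\mathbb E\,g_n^{\mathsf T}w|\le2\mu\sqrt{\mathcal K\bar G}$. Expanding $\|w_i\|^2$ and using (18) with $\mu\le1/(2\delta)$ yields

$$a_i\le a_{i-1}-2\mu d_i+2\mu^2\mathcal K+4\mu^2\sqrt{\mathcal K\bar G}.\tag{20}$$

Summing over $i$ gives $\bar d\le\mu\mathcal K+2\mu\sqrt{\mathcal K\bar G}$. It follows that

$$\bar G\le2\mathcal K+4\delta\bar d\le4\mathcal K+4\sqrt{\mathcal K\bar G}.$$

Thus $\bar G\le25\mathcal K$ and $\bar d\le11\mu\mathcal K$. By (19),

$$\mathbb EJ(w_{i-1})=\mathbb ED_n(w')\le2d_i+100\delta\mu^2\mathcal K,\tag{21}$$

so $\mathrm{ER}_{\rm RR}\le72\mu\mathcal K$. Combining (20), (21) and strong convexity gives $a_i\le(1-\mu\nu/2)a_{i-1}+72\mu^2\mathcal K$. By periodicity, $\max_ia_i\le144\mu\mathcal K/\nu$.

**Reshuffling, $\tau\le1$.** Let $r_i=-\mu\sum_{j\le i}g_{\sigma(j)}$. Then $r_0=r_N=0$, and

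$$\mathbb E\|r_i\|^2=\mu^2\mathcal K\,\frac{i(N-i)}{N-1}\le\frac{\mu^2N\mathcal K}2.$$

We have $w_i-r_i=w-r_{i-1}-\mu\nabla D_n(w)$. Convexity, (18) and $D_n(r)\le\delta\|r\|^2/2$ show that $p_i=\mathbb E\|w_i-r_i\|^2$ obeys

$$p_i\le p_{i-1}-\mu d_i+\tau\mu^2\mathcal K/2.\tag{22}$$

Since $p_0=p_N$, we obtain $\bar d\le\tau\mu\mathcal K/2$. Then (21) gives $\mathrm{ER}_{\rm RR}\le51\tau\mu\mathcal K$.

Put $B=\tau\mu\mathcal K/\nu\ge\mu^2N\mathcal K$. Strong convexity gives $\bar a\le102B$, so $\min_ip_i\le205B$. By (22) and periodicity, $\max_ip_i\le\min_ip_i+B/2$. Finally, $a_i\le2p_i+B\le412B$. ∎

## APPENDIX B: PROOF OF LEMMA 1

Let $S_0,\dots,S_n$ be the partial sums of the shuffled signs. Let $X_n=S_I$, where $I$ is independent and uniform on $\{0,\dots,n-1\}$. The function $a\mapsto a-\mathbb E(X_n-a)_+$ has slope at least one, so it has a unique zero $a_n$. This zero satisfies $0\le a_n\le\mathbb E(X_n)_+\le\sqrt{n/2}$.

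**Step 1: Approximating $m_n$.** We show that if $\theta=\mu\lambda n\le1/2$, then

$$|m_n-\mu a_n|\le16\sqrt\theta\,\mu\sqrt n.\tag{23}$$

Write $\chi(u)=u+u_+$. In a steady-state epoch, set $r_i=\mu(S_i-a_n)$ and $d_i=u_i-r_i$. Then

$$d_{i+1}=(1-\mu\lambda k_i)d_i-\mu\lambda\chi(r_i)\quad\text{for some }k_i\in[1,2].$$

Define $A=\mu\lambda\sum_{i<n}\chi(r_i)$ and $H=\mu\lambda\sum_{i<n}|\chi(r_i)|$. The variable $A$ is independent of $d_0$, and $\mathbb EA=0$ by the choice of $a_n$. Since $\mathbb Er_i^2\le\mu^2n$, we have $\|H\|_{L^2}\le2\theta\mu\sqrt n$.

Every partial product of the factors $1-\mu\lambda k_i$ lies in $[1-2\theta,1]$. Unrolling the recursion therefore gives $d_n=Pd_0-B$, where

$$1-2\theta\le P\le e^{-\theta},\qquad |B|\le H,\qquad |PB-A|\le4\theta H.$$

Because $r_0=r_n$, both $d_0$ and $d_n$ have the same $L^2$ norm $D$. Squaring and using $\mathbb E\,d_0A=0$, we find

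$$D^2\le e^{-2\theta}D^2+8\theta D\|H\|_{L^2}+\|H\|_{L^2}^2.$$

As $1-e^{-2\theta}\ge\theta$, this implies $D\le7\|H\|_{L^2}/\sqrt\theta$. Also $|d_i|\le|d_0|+H$, so $\|d_i\|_{L^2}\le16\sqrt\theta\mu\sqrt n$. The epoch average of $\mathbb E(r_i)_+$ equals $\mu a_n$, and (23) follows.

**Step 2: Comparing $a_N$ and $a_{N/2}$.** Split the $N$ signs into two balanced classes of equal size. Shuffle all signs and select a uniform position. The sum of the preceding signs has the law of $X_N$. Write this sum as $X+\xi$, where $X$ comes from the class of the selected sample and $\xi$ from the other class.

Then $X$ has the law of $X_{N/2}$. Flipping the signs of the other class shows that $\xi$ is symmetric given $X$. Hence, for every $a$,

$$\mathbb E(X+\xi-a)_+-\mathbb E(X-a)_+=\tfrac12\mathbb E\big(|\xi|-|X-a|\big)_+.$$

At $a=a_{N/2}\in[0,N/4]$, the event $\{X=\lfloor a\rfloor,\ |\xi|=1\}$ has positive probability. The right side is then positive, so $a_N>a_{N/2}$ for every $N$ divisible by $4$.

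By the central limit theorem for the hypergeometric distribution, $X_n/\sqrt n$ converges in law to $\sqrt{U(1-U)}\,Z$, where $U$ is uniform on $[0,1]$ and $Z$ is an independent standard normal variable. The second moments are bounded, so $a_n/\sqrt n$ converges to the corresponding zero $a_\infty>0$. The positive sequence $(a_N-a_{N/2})/\sqrt N$ therefore has the positive limit $(1-2^{-1/2})a_\infty$, and its infimum $c_1$ is positive.

By (23), $m_N-m_{N/2}\ge(c_1-32\sqrt{\theta_0})\mu\sqrt N$. A small enough $\theta_0$ completes the proof. ∎

## APPENDIX C: PROOF OF THEOREM 2

Start from $w_0=0$. A sample $(\alpha,\varepsilon)$ makes the simultaneous updates

$$\begin{aligned}y&\leftarrow y-\mu\lambda[y+(y-sx)_+]+\mu\varepsilon,\\ z_\alpha&\leftarrow z_\alpha-\mu\lambda[z_\alpha+(z_\alpha+sx)_+]+\mu\varepsilon,\\ x&\leftarrow(1-\mu\nu)x+\mu\lambda s[(y-sx)_+-(z_\alpha+sx)_+],\end{aligned}$$

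and leaves the other $z$ coordinate unchanged. Define $\bar x,\bar y,\bar z_1,\bar z_2$ by the same updates, samples and initial values, but with $sx$ deleted inside every positive part. Thus $\bar y$ follows (9), and $\bar z_\alpha$ follows (9) at the times when class $\alpha$ is sampled. Also,

$$\bar x_{t+1}=(1-\mu\nu)\bar x_t+\mu\lambda s f_t,\qquad f_t=(\bar y_t)_+-(\bar z_{\alpha_t,t})_+.\tag{24}$$

**Step 1: The feedback is weak.** Let $\|\cdot\|_T$ denote the Euclidean norm of a sequence over $0\le t<T$. Suppose nonnegative sequences satisfy $\Delta_0=0$ and $\Delta_{t+1}\le(1-p)\Delta_t+pv_t$, with $0<p\le1$. Convexity gives

$$\Delta_{t+1}^2\le(1-p)\Delta_t^2+pv_t^2,\tag{25}$$

and summation gives $\|\Delta\|_T\le\|v\|_T$.

This applies to $|y-\bar y|$ with $p=\mu\lambda$ and $v=s|x|$. It also applies to $|z_\alpha-\bar z_\alpha|$ along the times when class $\alpha$ is sampled. Adding the squared bounds for the two classes, we see that the bracket in the $x$ update differs from $f$ by at most $4s\|x\|_T$ in norm. One more application, with $p=\mu\nu$, gives

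$$\|x-\bar x\|_T\le\frac{4\lambda s^2}\nu\|x\|_T=\tfrac12\|x\|_T.$$

Hence, for every sequence of samples,

$$\tfrac23\|\bar x\|_T\le\|x\|_T\le2\|\bar x\|_T.\tag{26}$$

**Step 2: Uniform sampling.** If $\Pi$ is the transition kernel of $\bar y$, then each $\bar z_\alpha$ has kernel $(I+\Pi)/2$. Both kernels are mean-square contractions, and they have the same invariant law. Its second moment is at most $\mu/\lambda$. Since $\alpha_t$ is independent of the current state, $\mathbb Ef_t\to0$. Therefore $\mathbb E\bar x_t\to0$.

For the variance, we use the Efron–Stein inequality [19]. It states that a function of independent inputs has variance at most half the sum of the mean-square changes caused by resampling one input.

At all times, $|\bar y|,|\bar z_\alpha|\le1/\lambda$. Resampling the sample at time $m$ therefore changes $f_m$ by at most $1/\lambda$. It changes $\bar y_{m+1}$ by at most $2\mu$, and each $\bar z_{\alpha,m+1}$ by at most $3\mu$. The mean squares of these differences then contract by a factor of at most $1-\mu\lambda/2$ per step. So for $j>m$, the change in $f_j$ has $L^2$ norm at most $5\mu(1-\mu\lambda/4)^{j-m-1}$.

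Put $\beta=1-\mu\nu$ and recall that $\nu\le\lambda/8$. By (24), the change in $\bar x_t$ has $L^2$ norm at most

$$\mu\lambda s\left[\frac{\beta^{t-1-m}}\lambda+5\mu\sum_{j=m+1}^{t-1}\beta^{t-1-j}\Big(1-\frac{\mu\lambda}4\Big)^{j-m-1}\right]\le41\,\mu s\,\beta^{t-1-m}.$$

Consequently, $\mathrm{Var}(\bar x_t)\le41^2\mu s^2/(2\nu)\le106\mu/\lambda$. By (26), the steady-state value of $\mathbb Ex^2$ is at most $424\mu/\lambda$.

Now take expectations in (25), noting that each $z_\alpha$ is updated with probability $1/2$ independently of the state. The limiting mean squares of $y-\bar y$ and $z_\alpha-\bar z_\alpha$ are at most $s^2\mathbb Ex^2$. All four coordinates thus have second moment at most $C\mu/\lambda$, which is the first bound in (11).

**Step 3: Reshuffling.** Under RR, $\bar y$ runs (9) with epoch length $N$. Each $\bar z_\alpha$, observed at its own update times, runs (9) with epoch length $N/2$. The long-run average of $\mathbb Ef_t$ is therefore $m_N-m_{N/2}$. By (24), the long-run average of $\mathbb E\bar x_t$ is $(\lambda s/\nu)(m_N-m_{N/2})$.

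We have $(\lambda s/\nu)^2=\kappa/24$. For $\tau_0\le\theta_0$, Lemma 1, Jensen's inequality and (26) give, in steady state,

$$\max_i\mathbb Ex_i^2\ge\frac1N\sum_{i=0}^{N-1}\mathbb Ex_i^2\ge c_2\,\kappa\mu^2N,$$

with an absolute constant $c_2>0$.

It remains to treat every position. The $x$ component of $\nabla Q_n(0)$ vanishes, so $|x_{i+1}-x_i|\le\mu\delta\|w_i\|$. By (8), any two positions in an epoch satisfy $\|x_i-x_j\|_{L^2}\le C\tau\sqrt{\kappa\mu^2N}$. If $\tau_0$ is small enough, then $\mathbb Ex_i^2\ge c_2\kappa\mu^2N/4$ for all $i$. ∎

## APPENDIX D: PROOF OF THEOREM 3

**Step 1: The parameters.** By (14), the quantities

$$\frac{\nu L^2}{\mu_0}=\frac{\tau_*}\kappa,\qquad \frac{\mu_0}{\delta L^2}=\frac1{\tau_*},\qquad \frac1N\tag{27}$$

are all at most $1/C_0$. The definition of $\lambda_j$ gives $q\mu_0/(2\rho_j)\le\lambda_j\rho_j\le\mu_0/\rho_j$. Hence, for large $C_0$,

$$\frac{\mu_0}{4\rho_j}\le f_j\le\frac{\mu_0}{\rho_j},\quad \frac{b_j}\gamma\le a,\quad \frac{\rho_j}2\le r_j\le\rho_j,\quad s_j\le1,\quad s_j\ell\le\frac{\rho_j}4.\tag{28}$$

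The function $h$ is convex and satisfies $\|y\|\le h(y)\le\max\{\|y\|,a\}$. Its gradient $y/\max\{\|y\|,a\}$ has norm at most one and is $1/a$-Lipschitz. Since $\psi_j$ is convex and nondecreasing, each wall term in (15) is convex. Its smoothness constant is at most $\gamma(1+s_j^2)+b_j/a\le3\gamma$.

As $\nu+6\gamma\le\delta$, Assumption 1 holds. Both wall terms are nonnegative and vanish at the origin, so $w^\star=0$ and $J(0)=0$. In Steps 2 and 3 we start from $w_0=0$ and omit $u_1,u_2$, which remain zero.

**Step 2: Uniform sampling.** Extend the sample sequence to negative times. Let $\bar y,\bar z$ be the stationary solutions of

$$\bar y_{t+1}=(1-\mu_0\lambda_1)\bar y_t+\mu_0\varepsilon_{n_t},\qquad \bar z_{t+1}=(1-\mu_0\lambda_2)\bar z_t+\mu_0\varepsilon_{n_t}.$$

Then $\bar y_t=\sum_{j<t}\omega_j\varepsilon_{n_j}$, with deterministic weights satisfying $q\sum_j\omega_j^2=\rho_1^2$. Therefore

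$$\|\bar y_t\|^2=\rho_1^2+2\sum_{j<k}\omega_j\omega_k\big(\mathbb 1\{n_j=n_k\}-1/N\big).$$

The centered indicators are pairwise uncorrelated and have variance $q/N$. Thus

$$\mathbb E(\|\bar y_t\|-\rho_1)^2\le\frac{\mathrm{Var}\|\bar y_t\|^2}{\rho_1^2}\le\frac{2\rho_1^2}{N-1},$$

and likewise for $\bar z_t$.

Let $v_t=(0,\bar y_t,\bar z_t)$. Obtain $\hat v_t$ by rescaling its two vector blocks to lengths $\rho_1$ and $\rho_2$, choosing any direction for a zero block. We have shown that $\|v_t-\hat v_t\|_{L^2}\le CL/\sqrt N$.

At $\hat v_t$, the wall derivatives $\psi_j'$ equal $f_j$. The $x$ derivative of $J$ is then $-s_1f_1+s_2f_2=0$. With $\Lambda=\mathrm{diag}(0,\lambda_1I,\lambda_2I)$, we obtain

$$\nabla J(\hat v_t)=\Lambda\hat v_t.$$

Since $\lambda_j\le\nu+\gamma\le\delta$, it follows that $\|\nabla J(v_t)-\Lambda v_t\|\le2\delta\|v_t-\hat v_t\|$. The map $I-\mu_0\nabla J$ is $(1-\mu_0\nu)$-Lipschitz, and $w_t$ and $v_t$ receive the same noise. Hence

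$$\|w_{t+1}-v_{t+1}\|\le(1-\mu_0\nu)\|w_t-v_t\|+2\mu_0\delta\|v_t-\hat v_t\|.$$

For $t\ge\ln\kappa/(\mu_0\nu)$ and $N\ge\kappa^3$, this gives

$$\|w_t-\hat v_t\|_{L^2}\le CL\left(e^{-\mu_0\nu t}+\frac\kappa{\sqrt N}\right)\le\frac{CL}{\sqrt\kappa}.$$

Thus $\mathbb E\|w_t\|^2\le CL^2$. By (19), applied with $D_n=J$,

$$\mathbb EJ(w_t)\le\nu(\rho_1^2+\rho_2^2)+\frac{f_1^2+f_2^2}\gamma+C\nu L^2\le C\left(\nu L^2+\frac{\mu_0^2}{\delta L^2}\right).$$

In view of (27), these are the bounds (16). This proves (a).

**Step 3: Any without-replacement ordering.** Let $\mu_0/2\le\mu\le2/\delta$ and $R=\mu/\mu_0$. We show that

$$x_t\ge\ell/2\qquad\text{for all }t\ge1/(\mu\nu).\tag{29}$$

Let $p_t\in[0,b_1]$ and $p_t'\in[0,b_2]$ be the values of $\psi_1'$ and $\psi_2'$ at iterate $t$. Then

$$x_{t+1}=x_t+\mu(s_1p_t-s_2p_t'-\nu x_t),\qquad s_1p_t\le4F,\quad s_2p_t'\le F.\tag{30}$$

By induction, $|x_t|\le4F/\nu$, so each step moves $x$ by at most $8\mu F$.

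Divide time into windows of $2m$ steps, where $m=\lceil N/(16R^2)\rceil$. Then $m\le N/2$ and

$$\mu\nu m\le\frac2\kappa+\frac{\tau_*}{8\kappa}\le\frac1{C_0}.$$

For large $C_0$, the coordinate $x$ therefore moves by at most $\ell/8$ within a window. Consider a window that begins with $x\le7\ell/8$, so that $x\le\ell$ throughout it.

*The large ball.* We have $z_{t+1}=\vartheta_tz_t+\mu\varepsilon_{n_t}$ with scalars $\vartheta_t\in[0,1]$, because $\mu(\nu+b_2/a)\le1$. Hence $z_t=\mu\sum_{j<t}\omega_j\varepsilon_{n_j}$, with nondecreasing weights in $[0,1]$. By summation by parts, $z_t/\mu$ lies in the convex hull of zero and the sums $\sum_{j=k}^{t-1}\varepsilon_{n_j}$.

Complete epochs sum to zero, so each such sum is a difference of two within-epoch prefix sums. A prefix of length $i$ has squared norm $i(N-i)/N\le N/4$. Therefore $\|z_t\|\le\mu\sqrt N=RL$ at all times. If $R\le512$, then $h(z_t)\le\rho_2/4$, and (28) gives

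$$p_t'=0\quad\text{throughout the window}.\tag{31}$$

*The small ball.* By (28), $p_t=b_1$ whenever $\|y_t\|\ge2\rho_1$ in the window. Pair each time $t$ in the first half of the window with $t+m$. If every pair contains a time with $\|y\|\ge2\rho_1$, then the window average $\bar p$ of $p_t$ is at least $b_1/2=2f_1$.

Otherwise, some pair has $\|y_t\|,\|y_{t+m}\|<2\rho_1$. Put $\omega_j=(1-\mu\nu)^{t+m-1-j}$ for $t\le j<t+m$. These weights are positive and satisfy $\omega_j^2\ge1/2$, so

$$\Big\|\sum_j\omega_j\varepsilon_{n_j}\Big\|^2\ge\sum_j\omega_j^2-\frac1N\Big(\sum_j\omega_j\Big)^2\ge\Big(1-\frac mN\Big)\sum_j\omega_j^2\ge\frac m4.$$

The wall force on $y$ at time $j$ has norm at most $p_j$. Unrolling the $y$ recursion and using $\mu\sqrt m\ge16\rho_1$, we get

$$\mu\sum_{j=t}^{t+m-1}p_j\ge\frac{\mu\sqrt m}2-4\rho_1\ge\frac{\mu\sqrt m}4.$$

In this case $\bar p\ge1/(8\sqrt m)$. Since $f_1\le64/\sqrt N$ and $\sqrt m\le\sqrt N/(4R)+1$, we have $8\sqrt m\,f_1\le128/R+1/4$ for large $C_0$. In both cases,

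$$s_1\bar p\ge F\min\left\{2,\ \Big(\frac{128}R+\frac14\Big)^{-1}\right\}.\tag{32}$$

*The net drift.* Recall that $\nu\ell=F/600$. If $R\le512$, then (31) and (32) show that the bracket in (30) averages at least $F/257-\nu\ell\ge\nu\ell$ over the window. If $R>512$, it averages at least $2F-F-\nu\ell\ge\nu\ell$.

So a window that starts with $x\le7\ell/8$ increases $x$ by at least $2m\mu\nu\ell$. Any other window ends with $x>3\ell/4$. Hence, after at most $3/(4\mu\nu)+2m\le1/(\mu\nu)$ steps, every window starts with $x\ge3\ell/4$. This proves (29).

Since $\ell^2=\mu_0/(600^2\nu)$ and $J(w)\ge\nu\|w\|^2/2$, the bounds (17) follow. For $\mu\le1/\delta$, every update is a $(1-\mu\nu)$-contraction, so the effect of the initial point vanishes along any fixed sequence of permutations. This proves (b).

**Step 4: Finite horizon.** Start from $x=0$, $y=z=0$, and

$$u_1=\ell\,(1-\mu_0\nu/2)^{-T},\qquad u_2=\ell.$$

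Take any sequence of permutations. If $\mu<\mu_0/2$, then $|u_{1,T}|\ge\ell$. If $\mu>2/\delta$, then $|u_{2,T}|\ge\ell$. For the remaining step-sizes, (29) applies because $T\ge2/(\mu_0\nu)$. Thus $\|w_T\|\ge\ell/2$ in every case, which gives (17).

Under US with step-size $\mu_0$, both $|u_{1,T}|$ and $|u_{2,T}|$ are at most $\ell e^{-\mu_0\nu T/2}\le\ell/\kappa$. Together they add at most $\mu_0/(\nu\kappa^2)$ to $\|w_T\|^2$ and at most $\mu_0/\kappa$ to $J(w_T)$. Step 2 bounds the other coordinates, so (16) holds at time $T$. This proves (c). ∎

## REFERENCES

[1] B. Ying, K. Yuan, S. Vlaski, and A. H. Sayed, "Stochastic learning under random reshuffling with constant step-sizes," *IEEE Trans. Signal Process.*, 2019; arXiv:1803.07964.

[2] M. Gürbüzbalaban, A. Ozdaglar, and P. A. Parrilo, "Why random reshuffling beats stochastic gradient descent," *Math. Program.*, vol. 186, pp. 49–84, 2021.

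[3] D. Nagaraj, P. Jain, and P. Netrapalli, "SGD without replacement: Sharper rates for general smooth convex functions," in *Proc. ICML*, 2019.

[4] K. Mishchenko, A. Khaled, and P. Richtárik, "Random reshuffling: Simple analysis with vast improvements," in *Proc. NeurIPS*, 2020.

[5] Z. Liu, "Random reshuffling dominates stochastic gradient descent," in *Proc. COLT*, 2026; arXiv:2606.32005.

[6] J. Li, "Centered permutation prefixes for SGD with random reshuffling: Sharp rates, Hölder geometry, and composite proximal extensions," arXiv:2609.04578.

[7] I. Safran and O. Shamir, "How good is SGD with random shuffling?" in *Proc. COLT*, 2020.

[8] S. Rajput, A. Gupta, and D. Papailiopoulos, "Closing the convergence gap of SGD without replacement," in *Proc. ICML*, 2020.

[9] I. Safran and O. Shamir, "Random shuffling beats SGD only after many epochs on ill-conditioned problems," in *Proc. NeurIPS*, 2021.

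[10] J. Cha, J. Lee, and C. Yun, "Tighter lower bounds for shuffling SGD: Random permutations and beyond," in *Proc. ICML*, 2023.

[11] K. Emmanouilidis, "Random reshuffling: General analysis and improved rates," arXiv:2612.42798.

[12] Z. Lai and L.-H. Lim, "Recht–Ré noncommutative arithmetic-geometric mean conjecture is false," in *Proc. ICML*, 2020.

[13] C. De Sa, "Random reshuffling is not always better," in *Proc. NeurIPS*, 2020.

[14] X. Liu, "Why and when does random reshuffling beat SGD?" arXiv:2612.12053.

[15] U. Sherman, T. Koren, and Y. Mansour, "Optimal rates for random order online optimization," in *Proc. NeurIPS*, 2021.

[16] G. Blanc, N. Gupta, G. Valiant, and P. Valiant, "Implicit regularization for deep neural networks driven by an Ornstein–Uhlenbeck like process," in *Proc. COLT*, 2020.

[17] P. Beneventano, "On the trajectories of SGD without replacement," arXiv:2312.16143.

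[18] Y. Lu, W. Guo, and C. De Sa, "GraB: Finding provably better data permutations than random reshuffling," in *Proc. NeurIPS*, 2022.

[19] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013, Theorem 3.1.
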